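\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\AL}{\mathrm{AL}}
\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\dW}{d_{\mathrm{W}}}

\begin{document}

\title{A short proof of the equilibrium coupling bounds\\ for asymmetric Laplace approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-12mm}

\begin{abstract}
Daly, Gaunt and Sutcliffe proved seven inequalities for the asymmetric Laplace approximation of a random variable whose variance exceeds its squared mean and which is coupled with its asymmetric equilibrium transform. We derive them from one convolution identity, without solving a Stein equation or smoothing the test functions. Our constants are the same or smaller, once a misprint in one inequality is corrected. We show that this correction is necessary and that three of our constants are optimal. A variant of the identity gives explicit bounds, under moment conditions, for geometric random sums of independent random variables with a common mean and variance.
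\end{abstract}

\noindent\textbf{Keywords:} asymmetric Laplace distribution; equilibrium coupling; convolution identity; Stein's method; geometric random sum

\noindent\textbf{AMS 2020 Subject Classification:} Primary 60F05; 60E10; 62E17

\section{Introduction}

Many applications of the method of Stein \cite{stein} start from a distributional transformation that has the target law as its only fixed point. One shows that a random variable which can be coupled closely with its transform is nearly distributed according to the target. This was done for the normal distribution by Goldstein and Reinert \cite{gr}, and for the exponential distribution by Pek\"oz and R\"ollin \cite{pr}. The error is measured by
\[
d_{\mathcal H}(W,Z)=\sup_{h\in\mathcal H}|\E[h(W)]-\E[h(Z)]|.
\]
We use the Kolmogorov distance $\dK$, for which $\mathcal H$ consists of the indicators of half-lines $(-\infty,x]$; the Wasserstein distance $\dW$, for which it consists of the $1$-Lipschitz functions; and the distance $d_2$, for which it consists of the functions with $1$-Lipschitz derivative. We write $\|\cdot\|$ for the essential supremum norm, and $\LL(X)$, $F_X$, $f_X$ and $\phi_X$ for the law, distribution function, density and characteristic function of $X$.

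Our target is the asymmetric Laplace distribution \cite{kkp}. For $a\in\R$ and $b>0$, we write $Z\sim\AL(0,a,b)$ if
\begin{equation}\label{cf}
\phi_Z(t)=\frac{1}{1-\ii at+b^2t^2/2},\qquad t\in\R.
\end{equation}
Its mean is $a$ and its variance is $a^2+b^2$. For $a=0$, a suitable transformation was introduced by Pike and Ren \cite{pike}, whose results were strengthened by Gaunt \cite{gaunt} and Slepov \cite{slepov}. Daly, Gaunt and Sutcliffe \cite{dgs} extended it to general $a$ as the asymmetric equilibrium transformation $W\mapsto W^A$. Their main general result \cite[Theorem 3.11]{dgs} consists of seven bounds on the distances from $W$ and $W^A$ to $Z$ in terms of $W-W^A$.

Their proof, like that of the symmetric case in \cite[Theorem 2.5]{gaunt}, solves a second order Stein equation and estimates the solution and four of its derivatives. The bound on $\dK(W,Z)$ also requires smoothed indicators, a concentration inequality, and an inequality with the unknown distance on both sides. In this paper we remove all of these steps. The law of $Z$ is a mixture of a positive and a negative exponential law. If $Y$ is independent of $(W,W^A)$ and has the same mixture law \emph{with the two weights exchanged}, then
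\[
\LL(Z)-\LL(W^A)=\LL(W+Y)-\LL(W^A+Y),
\]
and each of the seven bounds follows in a few lines.

In Section \ref{sec2} we construct $Y$. In Section \ref{sec3} we prove the identity (Lemma \ref{lem:id}) and the general bounds (Theorem \ref{thm:main}). As in \cite{dgs}, these concern a random variable $W$ with $(\E[W])^2<\mathrm{Var}(W)<\infty$ for which a transform $W^A$ is given. One of the seven bounds is misprinted in \cite{dgs}, and we obtain its corrected form; see Remark \ref{rem:compare}. The proof is complete at the end of Section \ref{sec32}, and its only non-elementary input is the uniqueness theorem for Fourier transforms. The rest of the paper is supplementary: Section \ref{sec33} shows that three constants are optimal, and Section \ref{sec4} treats geometric random sums.

\begin{remark}
The identity is closely related to a step in the earlier proofs. The solution of the Stein equation in \cite{dgs} can be written as $f_h(x)=\E[h(Z)]-\E[h(x+Z)]$. There, $\E[h(W^A)]-\E[h(Z)]$ is expressed through increments of $f_h-af_h'$, and the two terms are estimated separately; for $a=0$ see \cite[(2.28)]{gaunt}. What we add is that $f_h(x)-af_h'(x)=\E[h(Z)]-\E[h(x+Y)]$ is again an average of $h$, and that the resulting identity can be obtained directly and suffices for the whole theorem.

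The other devices are known. Inserting $\ee^{\ii tx}$ into a Stein identity is an idea associated with Tikhomirov \cite{tikh}, and is used to compute $\phi_{W^A}$ in \cite[Proposition 3.2(vi)]{dgs}. We pass from $W^A$ to $W$ in the Kolmogorov distance as is done for zero bias couplings in \cite[Theorem 5.1]{cgs}. The Taylor expansion for $d_2$ is the one used in \cite{dgs,gaunt}, following \cite{gr}.
\end{remark}

\section{A companion to the asymmetric Laplace distribution}\label{sec2}

Given $a\in\R$ and $b>0$, put
\begin{equation}\label{const}
s=\sqrt{2b^2+a^2},\qquad \lambda=\frac{s+|a|}{b^2},\qquad m=\lambda-\frac1s.
\end{equation}

\begin{lemma}\label{lem:Y}
Let $Z\sim\AL(0,a,b)$. There is a random variable $Y$ with $\phi_Y(t)=(1-\ii at)\phi_Z(t)$. Both $Z$ and $Y$ have densities, and
\[
\|f_Z\|=\frac1s\le m=\|f_Y\|,\qquad \E|Y|=\frac{b^2}{s}.
\]
\end{lemma}

\begin{proof}
The numbers $u=(s+a)/2$ and $v=(s-a)/2$ are positive, with $u+v=s$, $u-v=a$ and $uv=b^2/2$. The denominator in \eqref{cf} is therefore $(1-\ii ut)(1+\ii vt)$, and
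\begin{equation}\label{mix}
\phi_Z(t)=\frac{u/s}{1-\ii ut}+\frac{v/s}{1+\ii vt},\qquad
(1-\ii at)\phi_Z(t)=\frac{v/s}{1-\ii ut}+\frac{u/s}{1+\ii vt}.
\end{equation}
Let $\xi$ be exponential with mean $1$. By \eqref{mix}, $\LL(Z)$ is the mixture of $\LL(u\xi)$ and $\LL(-v\xi)$ with weights $u/s$ and $v/s$, and we may take $\LL(Y)$ to be their mixture with weights $v/s$ and $u/s$. Hence $\|f_Z\|=1/s$, $\E|Y|=2uv/s=b^2/s$, and
\[
\frac1s\le\frac{\max(u,v)}{s\min(u,v)}=\|f_Y\|=\frac1{\min(u,v)}-\frac1s=m.\qedhere
\]
\end{proof}

\section{The asymmetric equilibrium transformation}\label{sec3}

\subsection{Definition and a convolution identity}

\begin{definition}[{\cite[Definition 3.1]{dgs}}]\label{def}
Let $W$ have mean $a$ and finite variance $\sigma^2>a^2$, and put $b=\sqrt{\sigma^2-a^2}$. A random variable $W^A$ is an \emph{asymmetric equilibrium transform} of $W$ if
\begin{equation}\label{ae}
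\E[f(W)]-f(0)=a\,\E[f'(W)]+\frac{b^2}{2}\,\E[f''(W^A)]
\end{equation}
whenever $f$ has a locally absolutely continuous derivative and $f(W)$, $f'(W)$ and $f''(W^A)$ are integrable.
\end{definition}

The proofs of the next lemma and theorem use \eqref{ae} only for $f(x)=\ee^{\ii tx}$.

\begin{lemma}\label{lem:id}
Let $W$ and $W^A$ be as in Definition \ref{def}, let $Z\sim\AL(0,a,b)$, and let $Y$ be as in Lemma \ref{lem:Y}, independent of $(W,W^A)$. Then
\begin{equation}\label{id}
\LL(Z)-\LL(W^A)=\LL(W+Y)-\LL(W^A+Y).
\end{equation}
\end{lemma}

\begin{proof}
For $f(x)=\ee^{\ii tx}$, equation \eqref{ae} reads
\[
1=(1-\ii at)\phi_W+\frac{b^2t^2}{2}\phi_{W^A}=(1-\ii at)(\phi_W-\phi_{W^A})+\frac{\phi_{W^A}}{\phi_Z}.
\]
Multiplying by $\phi_Z$ gives $\phi_Z-\phi_{W^A}=\phi_Y(\phi_W-\phi_{W^A})$. Thus the two sides of \eqref{id} have the same Fourier transform.
\end{proof}

\subsection{General bounds}\label{sec32}

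\begin{theorem}\label{thm:main}
Let $W$ have mean $a$ and finite variance $\sigma^2>a^2$. Suppose that $W^A$ is an asymmetric equilibrium transform of $W$, defined on the same probability space, and put $\Delta=W-W^A$. Let $b=\sqrt{\sigma^2-a^2}$ and $Z\sim\AL(0,a,b)$, and let $s,\lambda,m$ be as in \eqref{const}.

\medskip\noindent (i) For all $\beta>0$ and $k\ge1$,
\begin{align}
\dK(W,Z)&\le\lambda\beta+2\,\PP(|\Delta|>\beta),\label{k1}\\
\dK(W^A,Z)&\le m\beta+\PP(|\Delta|>\beta),\label{k2}\\
\dK(W,Z)&\le(2\lambda)^{\frac{k}{k+1}}\big(4\,\E[|\Delta|^k]\big)^{\frac1{k+1}}.\label{k3}
\end{align}
(ii) We have
\begin{align}
\dW(W,Z)&\le2\,\E|\Delta|,\label{w1}\\
\dW(W^A,Z)&\le\E|\Delta|,\label{w2}\\
\dK(W^A,Z)&\le m\,\E|\Delta|.\label{k4}
\end{align}
(iii) If $\E[\Delta^2]<\infty$, then
\begin{equation}\label{d2}
d_2(W,Z)\le\frac{b^2}{s}\,\E\big|\E[\Delta\,|\,W]\big|+\E[\Delta^2].
\end{equation}
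\end{theorem}

\begin{remark}\label{rem:compare}
The seven inequalities of \cite[Theorem 3.11]{dgs} have the same form, with the constants listed below. Here $s=\sqrt{2\sigma^2-a^2}$, $c_1=14/s+7|a|/b^2$ and $c_2=5+7|a|/s$.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|c}
\text{Inequality}&\text{Theorem \ref{thm:main}}&\text{Daly, Gaunt and Sutcliffe}\\ \hline
\eqref{k1}&\lambda,\quad 2&c_1,\quad c_2\\
\eqref{k2}&m,\quad 1&2/s+4|a|/b^2,\quad 2+4|a|/s\\
\eqref{k3}&2\lambda,\quad 4&c_1,\quad (k+k^{-k})c_2\\
\eqref{w1}&2&2\\
\eqref{w2}&1&1+2/s\\
\eqref{k4}&m&2/s+4|a|/b^2\quad\text{(corrected)}\\
\eqref{d2}&b^2/s,\quad 1&b^2/s,\quad 1
\end{array}
\]
Since $s/b^2=2/s+a^2/(sb^2)$ and $|a|\le s$, we have
\[
\lambda\le\frac2s+\frac{2|a|}{b^2}\le\frac{2c_1}{7},\qquad m\le\frac1s+\frac{2|a|}{b^2}.
\]
So none of our constants exceeds its counterpart. The extra moment assumptions on $W$ in \cite{dgs} serve only to make the right-hand sides finite.

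The counterpart of \eqref{k4} is printed in \cite{dgs} with the constant $2/s+4/b^2$, although the proof there gives the constant in the table. The printed version follows from \eqref{k4} when $|a|\le2$, but it is false in general (Proposition \ref{prop:sharp}).
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Evaluating \eqref{id} on $(-\infty,x]$ gives
\[
F_Z(x)-F_{W^A}(x)=\E[F_Y(x-W)-F_Y(x-W^A)].
\]
As $F_Y$ is $m$-Lipschitz with values in $[0,1]$,
\begin{equation}\label{min}
\dK(W^A,Z)\le\E[\min(1,m|\Delta|)],
\end{equation}
which implies \eqref{k2}. Next,
\[
F_{W^A}(x-\beta)-\PP(|\Delta|>\beta)\le F_W(x)\le F_{W^A}(x+\beta)+\PP(|\Delta|>\beta).
\]
As $F_Z$ is $(1/s)$-Lipschitz, it follows that
\begin{equation}\label{shift}
\dK(W,Z)\le\dK(W^A,Z)+\beta/s+\PP(|\Delta|>\beta).
\end{equation}
Together with \eqref{k2} this gives \eqref{k1}. By Markov's inequality, the right-hand side of \eqref{k1} is at most $\lambda\beta+2\beta^{-k}\E[|\Delta|^k]$. Choosing $\beta$ to make these two terms equal gives \eqref{k3}. (If the moment is zero, let $\beta\downarrow0$; if it is infinite, there is nothing to prove.)

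\medskip\noindent (ii) We may assume that $\E|\Delta|<\infty$, so that $W^A$ is integrable. For $1$-Lipschitz $h$, \eqref{id} gives
\[
|\E[h(Z)]-\E[h(W^A)]|=|\E[h(W+Y)-h(W^A+Y)]|\le\E|\Delta|.
\]
This is \eqref{w2}, and \eqref{w1} follows by the triangle inequality. Inequality \eqref{k4} follows from \eqref{min}.

\medskip\noindent (iii) Let $h'$ be $1$-Lipschitz and put $g(x)=h(x)-\E[h(x+Y)]$. All the random variables in \eqref{id} are square integrable, so we may integrate $h$ against it to get
\[
\E[h(W)]-\E[h(Z)]=\E[g(W)-g(W^A)].
\]
The derivative $g'(x)=\E[h'(x)-h'(x+Y)]$ is $2$-Lipschitz and satisfies $\|g'\|\le\E|Y|=b^2/s$. Hence
\[
|g(W)-g(W^A)-g'(W)\Delta|\le\Delta^2,\qquad
|\E[g'(W)\Delta]|\le\frac{b^2}{s}\,\E\big|\E[\Delta\,|\,W]\big|,
\]
and \eqref{d2} follows.
\end{proof}

\subsection{Optimality and existence}\label{sec33}

Reading the identity backwards produces examples.

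\begin{proposition}\label{prop:sharp}
For every $a\in\R$ and $b>0$, the constants $2$, $1$ and $m$ in \eqref{w1}--\eqref{k4} are the smallest possible. In particular, for $a=5$ and $b^2=12$ the constant $m=6/7$ cannot be replaced by $2/s+4/b^2=13/21$.
\end{proposition}

\begin{proof}
Let $D$ be a smooth probability density supported in $[0,\delta]$, and let $G=D*f_Y$. By \eqref{mix}, $f_Y\le smf_Z$ and $f_Z(x-y)\le\ee^{\lambda|y|}f_Z(x)$. Therefore $|D'|$ and $|G'|=|D'*f_Y|$ are bounded by multiples of $f_Z$. For small enough $\epsilon>0$, depending on $\delta$, the formulas
\[
F_W=F_Z+\epsilon(D-G),\qquad F_V=F_Z-\epsilon G
\]
thus define distribution functions whose densities lie between $f_Z/2$ and $2f_Z$.

By construction, $\phi_Z-\phi_V=\phi_Y(\phi_W-\phi_V)$. Since $1-\phi_Y=b^2t^2\phi_Z/2$, we get $\phi_W-\phi_Z=(1-\phi_Y)(\phi_W-\phi_V)=O(|t|^3)$ as $t\to0$. So $W$ has mean $a$ and variance $a^2+b^2$. Reversing the proof of Lemma \ref{lem:id} shows that \eqref{ae} holds with $W^A=V$ for $f(x)=\ee^{\ii tx}$, and hence, by Fourier inversion, for smooth $f$ of compact support. Any $f$ allowed in Definition \ref{def} has $f,f',f''\in L^1(f_Z(x)\,\mathrm dx)$, so \eqref{ae} extends to it by smooth truncation and mollification. Thus $V$ is an asymmetric equilibrium transform of $W$.

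Recall that $\dW$ is the $L^1$ distance between distribution functions and is attained by the quantile coupling. Under that coupling $\E|W-V|=\epsilon\int D=\epsilon$, while
\[
\dW(W,Z)=\epsilon\int|D-G|\ge2\epsilon(1-m\delta),\qquad \dW(V,Z)=\epsilon,\qquad \dK(V,Z)=\epsilon\|G\|,
\]
where we used $G\le m$. As $\delta\to0$, $G\to f_Y$ pointwise away from the origin, so $\|G\|\to m$.
\end{proof}

\begin{remark}\label{rem:exist}
The existence of $W^A$ does not follow from $\sigma^2>a^2$, contrary to \cite[Proposition 3.2(ii)]{dgs}. Let $0<a<1$ and let $W=a\pm1$ with equal probabilities. For the convex function $f(x)=x^{2n}$,
\[
\E[f(W)-f(0)-af'(W)]=\tfrac12(1+a)^{2n-1}(1+a-2na)+o(1),\qquad n\to\infty,
\]
which is eventually negative. Continuing $f$ linearly outside $[-2,2]$ makes $f''$ bounded and non-negative, so \eqref{ae} cannot hold. Theorem \ref{thm:main} and \cite[Theorem 3.11]{dgs} both start from a given $W^A$, and are not affected by this.
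\end{remark}

\section{Asymmetric Laplace approximation of geometric random sums}\label{sec4}

The principal application in \cite{dgs} is to geometric random sums, for which rates of convergence to the asymmetric Laplace law were also studied in \cite{bkg}. The proof of \cite[Theorem 4.2]{dgs} uses asymmetric equilibrium transforms of the summands, which need not exist by Remark \ref{rem:exist}. We use transforms of the centered summands instead, at the cost of one more term in the identity.

Let $X$ have mean zero and variance $\sigma^2\in(0,\infty)$. Let $X^L$ be the product of two independent random variables, one with law $\sigma^{-2}x^2\,\PP(X\in\mathrm dx)$ and one with density $2(1-r)$ on $(0,1)$. This is the centered equilibrium transform of \cite{pike}. Taylor's formula with integral remainder gives
\begin{equation}\label{L}
\phi_X(t)-1=-\frac{\sigma^2t^2}{2}\phi_{X^L}(t).
\end{equation}
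The construction also gives, whenever the moments on the right exist,
\begin{equation}\label{Lmom}
\E[|X^L|^k]=\frac{2\,\E[|X|^{k+2}]}{(k+1)(k+2)\sigma^2},\qquad \E[X^L]=\frac{\E[X^3]}{3\sigma^2}.
\end{equation}

\begin{theorem}\label{thm:geo}
Let $X_1,X_2,\ldots$ be independent with mean zero and variance $\sigma^2\in(0,\infty)$, and put $\rho_k=\sup_i\E[|X_i|^k]$. Let $N$ be independent of the $X_i$, with $\PP(N=n)=p(1-p)^{n-1}$ for $n\ge1$, where $0<p<1$. For $a\in\R$, let $W=\sqrt p\sum_{i=1}^N(X_i+\sqrt p\,a)$ and $Z\sim\AL(0,a,\sigma)$, and define $s,\lambda,m$ by \eqref{const} with $b=\sigma$.

\medskip\noindent (i) With $F^{-1}$ denoting the quantile function,
\begin{equation}\label{g1}
\dK(W,Z)\le\lambda\Big(p|a|+\sqrt p\,\sup_{i\ge1}\big\|F_{X_i}^{-1}-F_{X_i^L}^{-1}\big\|\Big).
\end{equation}
If $\rho_{k+2}<\infty$ for some $k\ge1$, then
\begin{equation}\label{g2}
\dK(W,Z)\le5T,\qquad\text{where }\ T=(\lambda\sqrt p)^{\frac k{k+1}}\Big(\frac{\rho_{k+2}}{\sigma^2}\Big)^{\frac1{k+1}}.
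\end{equation}
(ii) If $\rho_3<\infty$, then
\begin{equation}\label{g3}
\dW(W,Z)\le2\sqrt p\Big(\sigma+\frac{\rho_3}{3\sigma^2}\Big)+2p|a|.
\end{equation}
(iii) If $\rho_4<\infty$ and $\E[X_i^3]=0$ for all $i$, then
\begin{equation}\label{g4}
d_2(W,Z)\le p\Big(\sigma^2+\frac{\rho_4}{6\sigma^2}+\frac{|a|\sigma^2}{s}+\frac{a^2}{2}\Big).
\end{equation}
\end{theorem}

\begin{remark}
Inequalities \eqref{g2} and \eqref{g3} imply the corresponding bounds of \cite[Theorem 4.2]{dgs}. Indeed, since $c_1\ge7\lambda/2$, $c_2\ge5$ and $\rho_3\ge\sigma^3$, those bounds are at least $14T$ and $2\sqrt p\,(\sigma+8\rho_3/(3\sigma^2))+16p|a|$, respectively.

The other two bounds of that theorem are false as printed, and \eqref{g1} and \eqref{g4} are replacements for them. We have $\E[Z^2]-\E[W^2]=pa^2$, so that $d_2(W,Z)\ge pa^2/2$. For $X_i=\pm1$ and $a=10$ this lower bound is $50p$, whereas the printed upper bound is below $3p$ for small $p$. Our bound \eqref{g4} is at most the printed one plus $pa^2/2$. The printed quantile bound compares $X_i+\sqrt p\,a$ with its asymmetric equilibrium transform, and so vanishes when $X_i+\sqrt p\,a\sim\AL(0,\sqrt p\,a,\sqrt{\sigma^2-pa^2})$. Yet $W$ and $Z$ have different second moments unless $a=0$.
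\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:geo}]
Couple each $X_i$ with $X_i^L$ by quantiles, and let $U$ be uniform on $(0,1)$. Take these pairs and $N,U,Y,Z$ to be mutually independent. Put
\[
S_n=\sqrt p\sum_{i=1}^n(X_i+\sqrt p\,a),\qquad W_1=W-paU,\qquad W_2=S_{N-1}+\sqrt p\,X_N^L,
\]
and $\Gamma=\sqrt p\,(X_N-X_N^L)$. Then $W_1-W_2=pa(1-U)+\Gamma$ and $W-W_2=pa+\Gamma$.

We telescope as in \cite{pike,dgs}, using $\PP(N\ge n)=\PP(N=n)/p$:
\begin{align*}
\phi_W-1&=\sum_{n\ge1}\PP(N\ge n)\,\E\big[\ee^{\ii tS_n}-\ee^{\ii tS_{n-1}}\big]\\
&=\frac1p\,\E\big[\ee^{\ii tW}-\ee^{\ii t(W-pa)}\big]+\frac1p\,\E\big[\ee^{\ii tS_{N-1}}(\ee^{\ii t\sqrt pX_N}-1)\big]
=\ii at\,\phi_{W_1}-\frac{\sigma^2t^2}{2}\phi_{W_2}.
\end{align*}
The last step uses \eqref{L} conditionally on $N$. Multiply by $\phi_Z$, and use $\ii at\phi_Z=\phi_Z-\phi_Y$ and $\sigma^2t^2\phi_Z/2=1-\phi_Y$, to obtain
\begin{equation}\label{id2}
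\LL(Z)-\LL(W_2)=\big[\LL(W+Z)-\LL(W_1+Z)\big]+\big[\LL(W_1+Y)-\LL(W_2+Y)\big].
\end{equation}

\noindent (i) Both $F_Z$ and $F_Y$ are $m$-Lipschitz. Arguing as for \eqref{min}, we get from \eqref{id2} that $\dK(W_2,Z)\le m(p|a|+\beta)+\PP(|\Gamma|>\beta)$ for $\beta\ge0$. The argument for \eqref{shift}, with $W_2$ in place of $W^A$ and $p|a|+\beta$ in place of $\beta$, then gives
\[
\dK(W,Z)\le\lambda(p|a|+\beta)+2\,\PP(|\Gamma|>\beta).
\]
Taking $\beta$ to be the essential supremum of $|\Gamma|$ proves \eqref{g1}.

By \eqref{Lmom} and the inequality $\sigma^2\E[|X_i|^k]\le\rho_{k+2}$, we have $\E[|\Gamma|^k]\le2^kp^{k/2}\rho_{k+2}/\sigma^2$. Choosing $\beta$ as for \eqref{k3} yields $\dK(W,Z)\le\lambda p|a|+4T$. We may assume that $T\le1$. Since $|a|\le\lambda\sigma^2$ and $(\lambda\sigma\sqrt p)^{k/(k+1)}\le T$, we then have $\lambda p|a|\le(\lambda\sigma\sqrt p)^2\le T$. This proves \eqref{g2}.

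\medskip\noindent (ii) By \eqref{id2}, $\dW(W_2,Z)\le\E|W-W_1|+\E|W_1-W_2|\le p|a|+\E|\Gamma|$. The same bound holds for $\dW(W,W_2)$. Finally, $\E|\Gamma|\le\sqrt p\,(\sigma+\rho_3/(3\sigma^2))$ by \eqref{Lmom}.

\medskip\noindent (iii) Take $h$ and $g$ as in the proof of \eqref{d2}. By \eqref{mix}, the function
\[
\tilde g(x)=\E[h(x+Y)-h(x+Z)]=\frac as\,\E[h(x-v\xi)-h(x+u\xi)]
\]
satisfies $\|\tilde g'\|\le|a|$. Integrating $h$ against \eqref{id2} and rearranging gives
\begin{align*}
\E[h(W)]-\E[h(Z)]&=\E[\tilde g(W)-\tilde g(W_1)]+\E[g(W)-g(W-pa)]\\
&\quad+\E\big[g(S_{N-1}+\sqrt p\,X_N)-g(S_{N-1}+\sqrt p\,X_N^L)\big].
\end{align*}
The first two terms are at most $pa^2/2$ and $p|a|\sigma^2/s$ in absolute value. In the third, expand $g$ about $S_{N-1}$. Given $N$ and $S_{N-1}$, both $X_N$ and $X_N^L$ have mean zero by \eqref{Lmom}, so the linear terms have zero expectation. As $g'$ is $2$-Lipschitz, the remainders contribute at most $p\,\E[X_N^2+(X_N^L)^2]\le p(\sigma^2+\rho_4/(6\sigma^2))$.
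\end{proof}

\begin{thebibliography}{99}

\bibitem{bkg} V. E. Bening, V. Yu. Korolev and N. K. Galieva. Rate of convergence of random sums distribution to nonsymmetric Laplace distribution. \emph{Vestnik TvGU Ser. Prikl. Mat.} (2013), no.~4, 39--45.

\bibitem{cgs} L. H. Y. Chen, L. Goldstein and Q.-M. Shao. \emph{Normal Approximation by Stein's Method.} Springer, 2011.

\bibitem{dgs} F. Daly, R. E. Gaunt and H. L. Sutcliffe. Stein's method for asymmetric Laplace approximation. arXiv:2508.07245, version of August 2025.

\bibitem{gaunt} R. E. Gaunt. New error bounds for Laplace approximation via Stein's method. \emph{ESAIM Probab. Stat.} \textbf{25} (2021), 325--345. Numbering as in arXiv:1911.03574.

\bibitem{gr} L. Goldstein and G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. \emph{Ann. Appl. Probab.} \textbf{7} (1997), 935--952.

\bibitem{kkp} S. Kotz, T. J. Kozubowski and K. Podg\'orski. \emph{The Laplace Distribution and Generalizations.} Birkh\"auser, 2001.

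\bibitem{pr} E. A. Pek\"oz and A. R\"ollin. New rates for exponential approximation and the theorems of R\'enyi and Yaglom. \emph{Ann. Probab.} \textbf{39} (2011), 587--608.

\bibitem{pike} J. Pike and H. Ren. Stein's method and the Laplace distribution. \emph{ALEA Lat. Am. J. Probab. Math. Stat.} \textbf{11} (2014), 571--587.

\bibitem{slepov} N. A. Slepov. Convergence rate of random geometric sum distributions to the Laplace law. \emph{Teor. Veroyatn. Primen.} \textbf{66} (2021), 149--174.

\bibitem{stein} C. Stein. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol.~2 (1972), 583--602.

\bibitem{tikh} A. N. Tikhomirov. On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.} \textbf{25} (1980), 790--809.

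\end{thebibliography}

\end{document}
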